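# The Optimal Parallel Acceleration Rate of First-Order Optimization over a Ball under High-Dimensional RBF and Matérn Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The OptEx framework of Shu et al. combines a Gaussian process prior with $N$ parallel gradient queries per iteration, and reports an acceleration rate of $\Theta(\sqrt N)$. We determine the best rate available to any algorithm, measured in objective value. The objective is drawn from a known RBF prior or a Matérn prior with $\nu>2$, and the dimension tends to infinity. Queries are unrestricted, and the output lies in a fixed ball whose radius exceeds an explicit critical value. The goal is a normalized expected value within $\epsilon$ of the best one approachable with dimension-independent budgets. We prove that this takes $\Theta(\epsilon^{-1}(1+N_*/N))$ sequential iterations, so the optimal acceleration rate is $\Theta(\min\{N,N_*\})$. With exact gradients, $N_*$ is $1$ for RBF and $\log^2(1/\epsilon)$ for Matérn. With Gaussian gradient noise of variance $\sigma^2$ bounded away from zero, it is $\sigma^2\log^3(1/\epsilon)$ for RBF and $\sigma^2\log^4(1/\epsilon)$ for Matérn. The proofs reduce optimization to tracking a smoothed gradient, and show that binary tree estimators are optimal for this task up to constants.

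## 1 Introduction

First-order optimization is sequential, because each query depends on earlier gradients. Shu et al. [1] proposed weakening this dependence with a Gaussian process model. Their method, OptEx, predicts several future iterates by kernel regression and evaluates gradients at all of them at once. They report a $\Theta(\sqrt N)$ acceleration over SGD, measured in gradient norm. They also argue that a gain persists with exact gradients, where averaging repeated queries is useless.

However, the lower bound in [1] concerns only SGD-based OptEx. It does not say what another method could achieve, or whether a better sequential method could obtain the same gain from the prior alone. Worst-case lower bounds do not answer these questions either, since their hard instances are not samples from the prior.

We answer both questions for the expected objective value over a ball, in the high-dimensional limit. We treat the two kernel families in Corollary 1 of [1]. Under the assumptions of Sec. 5, coming within $\epsilon$ of the limiting attainable value takes $\Theta(\epsilon^{-1}(1+N_*/N))$ sequential iterations, where $N_*=N_*(\epsilon)$ is given in Table 1.

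| | Exact gradients | Noisy gradients |
|---|---|---|
| RBF | $1$ | $\sigma^2\ln^3(1/\epsilon)$ |
| Matérn, $\nu>2$ | $\ln^2(1/\epsilon)$ | $\sigma^2\ln^4(1/\epsilon)$ |

*Table 1: The parallelism $N_*(\epsilon)$ at which acceleration saturates.*

In this setting, our contributions are the following.

- We give an algorithm that attains these bounds. Its total number of queries is $\widetilde O(1/\epsilon)$ at any fixed noise level (Thm. 2).
- We prove matching lower bounds for *all* randomized algorithms, including every logarithmic factor (Thm. 3). Acceleration is therefore *linear* in $N$ up to $N_*$, after which only a constant factor remains.
- We show that the benefit of parallel exact gradients depends on the prior. For Matérn it is unbounded as $\epsilon\to0$. For RBF, the optimal value at every horizon is *exactly* the same for every $N$ (Cor. 1).

## 2 Related Work

**Parallel Oracle Complexity.** Lower bounds for parallel convex optimization begin with Nemirovski [2]; see also [3, 4, 5]. For stationary points in high dimension, parallel exact queries do not improve the worst-case rate for smooth functions [6] or weakly convex functions [7]. *Our bounds concern typical samples from standard priors, and our Matérn result gives an unbounded gain from exact parallel queries.*

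**Optimization of Gaussian Random Functions.** Benning and Döring [8] show that gradient span algorithms behave deterministically on isotropic Gaussian functions as the dimension grows. On a sphere, these functions are mixed spherical spin glasses. Optimization by orthogonal increments is due to Subag [9] and was developed through message passing in [10, 11, 12]. The algorithm of [11] uses $O(\epsilon^{-2})$ exact gradient evaluations. Our threshold $\mathcal E$ is the known spherical algorithmic threshold, which Huang and Sellke [13] showed to be optimal among Lipschitz algorithms for even models. Our reduction uses Gaussian conditioning and orthogonalization, as in [8, 14]; a related conditioning argument appears in [15]. *We claim no novelty for the threshold or for orthogonal increments. Our contribution is the optimal rate of approach and its dependence on parallelism, noise and kernel, for which we know of no earlier tight bounds.*

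**Tree Estimators and Sampling Lower Bounds.** Dyadic estimation of prefix sums comes from private continual counting [16, 17], where nuclear norms give lower bounds [18]. Trees of gradient differences appear in [19], and randomized smoothing in [20]. Our Lemma A.2 extends Vybíral's variant of the Schur product theorem [21]. *In our problem the measurements are point evaluations rather than arbitrary linear functionals. This creates a $\log^2$ cost without any noise, and one or two further logarithms with noise.*

## 3 Problem Setup

Let $\mu$ be a probability measure on $(0,\infty)$, and let $F$ be the centered Gaussian process on $\mathbb R^d$ with

$$\operatorname{Cov}(F(x),F(y))=\int\lambda^{-1}e^{-\lambda\|x-y\|^2/2}\,\mu(d\lambda).$$

The RBF prior has $\mu=\delta_1$. The Matérn prior has $\mu(d\lambda)=\lambda^{-\nu}e^{-1/\lambda}d\lambda/\Gamma(\nu-1)$, which gives a covariance proportional to $s^\nu K_\nu(\sqrt2s)$ at distance $s$. In both cases $\nabla F(x)\sim\mathcal N(0,I)$. Write

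$$k(r)=\int e^{-\lambda r}\mu(d\lambda),\qquad p(r)=-k'(r).$$

A query $y_i\in\mathbb R^d$ returns $F(y_i)$ and $g_i=\nabla F(y_i)+\sigma z_i$, with independent $z_i\sim\mathcal N(0,I)$. Our algorithm will not use the function values.

A *$(T,N)$-algorithm* is any measurable randomized rule that runs $T$ sequential iterations, or rounds, of at most $N$ simultaneous queries. It then outputs $\hat x$ with $\|\hat x\|\le R$. It knows $\mu$ and $\sigma$. Its *value* is $\mathbb E[-F(\hat x)]/\sqrt d$, and we set

$$\operatorname{val}(T,N)=\limsup_{d\to\infty}\ \sup_{(T,N)\text{-algorithms}}\mathbb E[-F(\hat x)]/\sqrt d .$$

We place the prior on $F$ itself. The separable gradient kernel of [1] then holds for the gradient components orthogonal to the queries.

## 4 The Gradient Tracking Framework

We first identify the quantity to be estimated (Sec. 4.1). We then describe its estimator (Sec. 4.2) and convert the estimates into optimization steps (Sec. 4.3).

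### 4.1 Smoothed Gradients

For $y$ in a Euclidean space, define the tensor features

$$\phi_\lambda(y)=e^{-\lambda\|y\|^2/2}\bigoplus_{q\ge0}\frac{\lambda^{q/2}}{\sqrt{q!}}\,y^{\otimes q},\qquad \phi(y)=(\phi_\lambda(y))_\lambda\in\mathcal F,$$

where $\mathcal F$ is the corresponding vector-valued $L^2(\mu)$ space. Then $\langle\phi(y),\phi(y')\rangle=k(\|y-y'\|^2/2)$. This is the covariance of $\partial_vF(y)$ and $\partial_vF(y')$ for a unit vector $v\perp y-y'$. We represent query $i$ by

$$o_i=\phi(y_i)\oplus\sigma\mathbf 1_i,$$

where the $\mathbf 1_i$ are orthonormal and orthogonal to $\mathcal F$.

For a subspace $V$, let $\mathcal F_V$ be the part of $\mathcal F$ built from tensors over $V$. Write $P$ for orthogonal projections. For $y\in V$ and $z\perp V$,

$$P_{\mathcal F_V}\phi(y+z)=S(y,\|z\|^2),\qquad S(y,\rho):=\big(e^{-\lambda\rho/2}\phi_\lambda(y)\big)_\lambda,\qquad\|S(y,\rho)\|^2=k(\rho).\tag{1}$$

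Thus $S(y,\rho)$ represents the gradient at $y$, smoothed over new directions at radius $\sqrt\rho$.

A *path with $K$ stages* consists of

$$x_j=x_0+\sqrt\delta\,(e_1+\dots+e_j),\qquad\rho_j=\rho_0-j\delta>0,\qquad G_j=S(x_j,\rho_j),\qquad 0\le j<K,$$

where the $e_i$ are orthonormal and orthogonal to $x_0$. A *causal design* is a finite list of points, each assigned a stage, such that points of stage $j$ are orthogonal to all $e_i$ with $i>j$. Let $U_j$ be the span of the $o_i$ of stage at most $j$. The *tracking error* is

$$\ell_j=\operatorname{dist}(G_j,U_j)^2.$$

### 4.2 Tree-Based Estimation

Let $K=2^H$. A dyadic interval of level $l$ is $I=(a,b]$ with $b-a=2^l$, $2^l\mid a$ and $0\le a<b<K$. The binary expansion of $j$ gives

$$G_j=G_0+\sum_{(a,b]}(G_b-G_a),\tag{2}$$

with at most one interval per level, and $b\le j$ throughout. We estimate each difference once, at stage $b$, with a number of queries proportional to its length.

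With exact gradients we use pairs of nearby queries. With noise we spread the queries along a line and apply a band-limited difference rule. Appx. A.2 gives both constructions.

### 4.3 Parallelized Iterations

Fix $x=\sum_{j=1}^Ka_je_j$ with $a_j\ge0$, and a finite-dimensional space $Z$ orthogonal to all $e_j$. Take a design whose stage $j$ points lie in $Z\oplus\operatorname{span}(e_1,\dots,e_j)$. Algorithm 1 embeds this configuration isometrically in $\mathbb R^d$, and chooses the image of $e_{j+1}$ after seeing stage $j$. We put $U_{-1}=\{0\}$.

> **Algorithm 1.** *Input:* $x$, the design, and orthonormal vectors $\theta_j\in U_{j-1}\oplus\mathbb R^K$ for $1\le j\le K$.
>
> 1. Fix a linear isometry $J:Z\oplus\mathbb R^K\to\mathbb R^d$. Let $\iota$ be the linear map that fixes $Z$ and sends $e_j$ to $-\theta_j$.
> 2. For $j=0,\dots,K-1$, with $V_j$ the current range of $J$:
>    - Query $J\iota y_i$ for all points $y_i$ of stage $j$, $N$ at a time **in parallel**.
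>    - For $u=\sum_i\alpha_io_i\in U_j\ominus U_{j-1}$, set $\Xi_ju=d^{-1/2}P_{V_j^\perp}\sum_i\alpha_ig_i$.
>    - Extend $J$ to $U_j\ominus U_{j-1}$ by $\Xi_j(\Xi_j^\top\Xi_j)^{-1/2}$.
> 3. Output $\hat x=J\iota x$.

A design with $n$ points takes at most $K+n/N$ rounds.

**Proposition 4.1.** *Let $\|x\|\le R$ and $0=m_0\le\dots\le m_K$, with $m_j\le\|P_{U_{j-1}}\phi(x)\|^2$. For suitable $\theta_j$, the value of Algorithm 1 converges to $\sum_{j=1}^Ka_j\sqrt{m_j-m_{j-1}}$ as $d\to\infty$.*

The proof is in Appx. A.1.

## 5 Theoretical Results

All results below use the following assumptions.

**Assumption 1.** Either $\sigma=0$, or $\sigma\ge\sigma_0$ for a fixed $\sigma_0>0$.

**Assumption 2.** The prior is RBF, or Matérn with $\nu>2$.

**Assumption 3.** $R^2p(0)>1$. That is, $R>1$ for RBF and $R^2>\nu-2$ for Matérn.

The positive constants $c,C$, and the meaning of "small" and "large", depend only on $\nu,R,\sigma_0$. The constants may change between lines.

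The function $r+k(r)/p(r)$ has derivative $kk''/p^2>0$. By Assump. 3 it equals $R^2$ at a unique $r_*\in(0,R^2)$. Define

$$\bar p(r)=p(\min\{r,r_*\}),\qquad\mathcal E=\int_0^{R^2}\sqrt{\bar p(r)}\,dr.$$

### 5.1 Gradient Estimation Analysis

Let $g(r)=\ln^{3/2}(eR^2/r)$.

**Theorem 1 (Tracking Error).** *Under Assump. 1–3, the following hold.*

*(a) Let $K=2^H$ be large, $x_0=0$, $\rho_0=R^2$ and $\delta=R^2/K$. There is a design of the form in Sec. 4.3, with at most $CKN_*(1/K)$ points, such that $\ell_j\le C\delta g(\rho_j)$ for all $j$, and $\ell_j\le C\delta$ whenever $\rho_j\le H^3\delta$.*

*(b) Exclude the exact RBF case. For every small $\epsilon$ there is a $K$ with the following property. Take any path with $K$ stages, $\delta=r_*/(3K)$, all $\rho_j\in[r_*/3,2r_*/3]$, and $\|x_0\|^2+\rho_0\le R^2$. Every causal design with $K^{-1}\sum_j\ell_j\le\epsilon$ has at least $cN_*(\epsilon)/\epsilon$ points.*

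The proof is in Appx. A.2. Two logarithms come from the tree. With noise there is also a factor equal to the squared bandwidth needed to estimate a difference with polynomially small bias. That bandwidth has order $\sqrt H$ for RBF and $H$ for the smoothed Matérn field.

### 5.2 Iteration Complexity Analysis

**Theorem 2 (Upper Bound).** *Under Assump. 1–3, for every small $\epsilon$ and every $N\ge1$, Algorithm 1 attains a limiting value of at least $\mathcal E-\epsilon$ as $d\to\infty$, using*

$$T\le\frac C\epsilon\Big(1+\frac{N_*(\epsilon)}N\Big)$$

*rounds and at most $CN_*(\epsilon)/\epsilon$ queries.*

The proof is in Appx. A.3.

**Theorem 3 (Lower Bound).** *Under Assump. 1–3, every $(T,N)$-algorithm has value at most $\mathcal E+CNT/\sqrt d$. If $\epsilon$ is small, $d\ge(NT/\epsilon)^2$, and the value is at least $\mathcal E-\epsilon$, then*

$$T\ge\frac c\epsilon\Big(1+\frac{N_*(\epsilon)}N\Big).$$

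The proof is in Appx. A.4. It needs no span, continuity or precision restriction on the algorithm. In particular, it covers OptEx with any base optimizer and history length, provided the output lies in the ball.

Let $T_\epsilon(N)=\min\{T:\operatorname{val}(T,N)\ge\mathcal E-\epsilon\}$.

**Corollary 1 (Optimal Acceleration Rate).** *Under Assump. 1–3, $\sup_{T,N}\operatorname{val}(T,N)=\mathcal E$. Uniformly in $N\ge1$ and small $\epsilon$,*

$$T_\epsilon(N)=\Theta\Big(\frac1\epsilon+\frac{N_*(\epsilon)}{N\epsilon}\Big),\qquad\frac{T_\epsilon(1)}{T_\epsilon(N)}=\Theta\big(\min\{N,N_*(\epsilon)\}\big).$$

*For RBF with $\sigma=0$, $\operatorname{val}(T,N)=\operatorname{val}(T,1)$ for all $T$ and $N$.*

The proof is in Appx. A.5.

## 6 Conclusion

For high-dimensional RBF and Matérn objectives under Assump. 1–3, the optimal acceleration is linear in the parallelism and saturates at the levels in Table 1. In particular, no rate $N^\alpha$ with $\alpha>0$ persists beyond polylogarithmically many processors at a fixed noise level.

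Our criterion is objective value, so these results neither prove nor refute the gradient norm statements in [1]. We do not treat unconstrained outputs, radii violating Assump. 3, or $\nu\le2$. The lower bound does not cover budgets $NT>\epsilon\sqrt d$. We count oracle calls only, and our algorithm needs to know the prior.

## Appendix A: Proofs

We write $w=\bar p^{-1/2}$ and $M(r)=\int_r^{R^2}\bar p$. The function $w$ is bounded, absolutely continuous and nondecreasing, and it is constant beyond $r_*$. On $(0,r_*)$ we have $M=k$ and $w'=k''/(2p^{3/2})\ge c$. Integration by parts gives

$$\mathcal E=\int_0^{R^2}(-M')\,w=w(0)+\int_0^{r_*}k\,w'.\tag{3}$$

### A.1 Proof of Proposition 4.1

We begin with a formula for the posterior mean under any algorithm. Condition on its random seed, and suppose that it makes at most $n$ queries in successive batches. Let $V_t$ be nested subspaces of dimension at most $D$. Assume that $V_t$ is determined before batch $t$ is answered, and contains all queries up to and including that batch. Let $U_t$ be the span of the corresponding $o_i$, let $\Pi_t$ project onto $U_t\ominus U_{t-1}$, and define $\Xi_t$ as in Algorithm 1.

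**Lemma A.1 (Posterior Mean).** *Given the earlier batches, the map $\Xi_t:U_t\ominus U_{t-1}\to V_t^\perp$ has independent $\mathcal N(0,1/d)$ entries in orthonormal bases. Moreover,*

$$\mathbb E\sup_{x\in\mathbb R^d}\Big|\frac{\mathbb E[F(x)\mid\text{all replies}]}{\sqrt d}-\sum_t\langle\Xi_t\Pi_t\phi(x),x\rangle\Big|\le C\sqrt{\frac{n(D+1)}d}.$$

*Proof.* First regard the queries and subspaces as fixed. Let $\mathcal O_t$ be the span, in the Gaussian Hilbert space, of all scalar observations up to batch $t$. For queries $i,i'$ up to that batch, $v\perp V_t$, and arbitrary $v',x$, differentiating the covariance gives

$$\operatorname{Cov}(\langle g_i,v\rangle,\langle g_{i'},v'\rangle)=\langle o_i,o_{i'}\rangle\langle v,v'\rangle,\qquad\operatorname{Cov}(\langle g_i,v\rangle,F(x))=\langle o_i,\phi(x)\rangle\langle v,x\rangle.$$

In particular, $\Xi_t$ is well defined. Take orthonormal bases $(u_a)$ of $U_t\ominus U_{t-1}$ and $(v_b)$ of $V_t^\perp$. The variables $\sqrt d\langle\Xi_tu_a,v_b\rangle$ are orthonormal elements of $\mathcal O_t\ominus\mathcal O_{t-1}$. The projection of $F(x)$ onto their span is $\sqrt d\langle\Xi_t\Pi_t\phi(x),x\rangle$.

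Together with $\mathcal O_{t-1}$, these variables span every new $\langle g_i,v\rangle$ with $v\perp V_t$. Their orthogonal complement $\mathcal R_t$ in $\mathcal O_t\ominus\mathcal O_{t-1}$ therefore has dimension at most $D+1$ times the batch size.

Now allow adaptivity. Given the earlier replies, the next observations are fixed linear functionals of a Gaussian process. By induction on $t$, the posterior is given by the same orthogonal projections, evaluated at the realized queries. An orthonormal basis of $\mathcal O_t\ominus\mathcal O_{t-1}$, chosen from the past by Gram–Schmidt, has conditionally independent standard normal values. This proves the first claim.

Collect the values of such bases of all the $\mathcal R_t$ in a vector $\xi$. Then $\mathbb E\|\xi\|^2\le n(D+1)$. By Bessel's inequality, these coordinates contribute at most $\sqrt{\operatorname{Var}F(0)}\,\|\xi\|$ to the posterior mean, at every $x$. ∎

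*Proof of Prop. 4.1.* Let $f_1,\dots,f_K$ be the standard basis of $\mathbb R^K$. We choose orthonormal $\theta_j\in U_{j-1}\oplus\operatorname{span}(f_1,\dots,f_j)$ with

$$\langle\theta_j,\phi(x)\rangle=\sqrt{m_j-m_{j-1}}.$$

To do so inductively, consider the orthogonal complement of $\theta_1,\dots,\theta_{j-1}$ in that space. The projection of $\phi(x)$ onto it has squared norm $\|P_{U_{j-1}}\phi(x)\|^2-m_{j-1}\ge m_j-m_{j-1}$. It also contains $f_j$, which is orthogonal to $\phi(x)$. A unit combination of these two vectors has the required inner product.

The design does not depend on $d$. By Lemma A.1, for large $d$ each $\Xi_j$ is almost surely injective, so $J$ remains an isometry. The actual queries and output thus have the same distances as the design, and hence the same feature Gram matrix. Also $(\Xi_j^\top\Xi_j)^{1/2}\to I$ in $L^1$. Applying Lemma A.1 with the stages as batches,

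$$\frac{\mathbb EF(\hat x)}{\sqrt d}=\sum_j\mathbb E\big\langle(\Xi_j^\top\Xi_j)^{1/2}\Pi_j\phi(x),\iota x\big\rangle+o(1)\longrightarrow\langle\phi(x),\iota x\rangle=-\sum_ja_j\sqrt{m_j-m_{j-1}}.\qquad∎$$

### A.2 Proof of Theorem 1

#### Part (a)

For exact RBF gradients, query $x_j$ at stage $j$. Since $G_j=e^{-\rho_j/2}\phi(x_j)$, every $\ell_j$ is zero.

In the other cases, a *fresh direction* means a new orthonormal basis vector of $Z$. Let $P_0$ project onto $\mathcal F_{\operatorname{span}(e_1,\dots,e_K)}$, and call $o_i-P_0\phi(y_i)$ the *residual* of query $i$. Its squared norm is at most $1+\sigma^2$. If $y$ and $y'$ use disjoint fresh directions, then (1) gives $\langle\phi(y),\phi(y')\rangle=\langle P_0\phi(y),P_0\phi(y')\rangle$. Their residuals are therefore orthogonal.

It follows that averaging $\lceil(1+\sigma^2)K\rceil$ queries $x_j+\sqrt{\rho_j}\,u$, each with a fresh $u$, estimates $G_j$ with squared error at most $1/K$. We do this for $j=0$. In the noisy cases we also do it at the $H^3$ stages with $\rho_j\le H^3\delta$. These queries fit within the budget.

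It remains to estimate the differences in (2). Fix $I=(a,b]$ of level $l$ and put $h^2=2^l\delta$.

**Exact Matérn gradients.** Average $2^lH$ differences

$$\phi(x_b+\sqrt{\rho_b}\,u)-\phi(x_a+\sqrt{\rho_a}\,u),$$

with one fresh $u$ per pair. Each has $P_0$-projection $G_b-G_a$. Since $\|\phi(y)-\phi(y')\|^2\le p(0)\|y-y'\|^2$, each has squared norm at most $2p(0)h^2$. The average thus has squared error at most $C\delta/H$. Errors from different intervals are orthogonal, so (2) gives $\ell_j\le C\delta$ for all $j$. Each of the $H$ levels uses at most $2KH$ queries.

**Noisy gradients.** For fresh $u,u'$, define

$$v=\frac{x_a-x_b+hu'}{\sqrt2\,h},\qquad y(s)=x_b+sv+\sqrt{\rho_b}\,u,\qquad\gamma(s)=P_0\phi(y(s)).$$

Here $\|v\|=1$. The curve $\gamma$ does not depend on the choice of $u,u'$. It has norm at most $1$ and is $\sqrt{p(0)}$-Lipschitz. Also $\gamma(0)=G_b$ and $\gamma(\sqrt2h)=G_a$.

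*Step 1: a difference rule.* The curve $\gamma$ is the image under $P_0$ of the stationary curve $s\mapsto S(x_b+sv,\rho_b)$. The latter has spectral measure $\int e^{-\lambda\rho_b}\mathcal N(0,\lambda)\,\mu(d\lambda)$. Choose

$$\Omega^2=4H\ \text{ for RBF},\qquad\Omega^2=2H^2/\rho_b\ \text{ for Matérn}.$$

The spectral mass outside $[-\Omega,\Omega]$ is at most $\int e^{-\lambda\rho_b-\Omega^2/(2\lambda)}\mu(d\lambda)\le e^{-2H}$.

Fix an even Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. By the spectral representation, convolution with $\Omega\chi(\Omega\,\cdot)$ changes $\gamma$ by at most $e^{-H}$ at each point. Hence $\zeta(s)=\Omega\chi(\Omega s)-\Omega\chi(\Omega(s-\sqrt2h))$ satisfies

$$\Big\|\int\zeta\gamma-(G_b-G_a)\Big\|\le2e^{-H},\qquad\int(1+s^4)|\zeta(s)|\,ds\le B:=Ch\Omega.$$

The second bound follows by writing $\zeta$ as an integral of translates of $\Omega^2\chi'(\Omega\,\cdot)$, and using $\Omega\ge1$ and $h\le R$.

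*Step 2: discretization.* Put

$$n_I=2^l\big\lceil(1+\sigma^2)H\Omega^2/g(\rho_b)\big\rceil.$$

Discard the part of $\zeta$ outside $[-n_I^{1/4},n_I^{1/4}]$, which has mass at most $B/n_I$. Cut the positive and negative parts separately into consecutive pieces of mass $B/n_I$, discarding at most one incomplete piece of each. Replace each piece by an atom $s_i$ inside it. For each sign, the pieces have total length at most $2n_I^{1/4}$. So these operations change $\int\zeta\gamma$ by at most

$$CBn_I^{-3/4}\le C\sqrt{\delta g(\rho_b)}\;2^{-l/4}.$$

There are at most $n_I$ atoms. Query each $y(s_i)$ with its own fresh $u,u'$, and give it weight $\pm B/n_I$. The weighted sum of residuals has squared norm at most $(1+\sigma^2)B^2/n_I\le C\delta g(\rho_b)/H$.

*Step 3: total error.* In (2) we have $g(\rho_b)\le g(\rho_j)$. The residuals are orthogonal and contribute squared norm at most $C\delta g(\rho_j)$. The other errors have total norm at most $2He^{-H}+C\sqrt{\delta g(\rho_j)}\sum_l2^{-l/4}$. Thus $\ell_j\le C\delta g(\rho_j)$.

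*Step 4: total cost.* For RBF, $g\ge1$ gives $\sum_In_I\le C(1+\sigma^2)KH^3$. For Matérn, put $K_l=K2^{-l}$. At level $l$, $\rho_b$ takes the values $i2^l\delta$ with $1\le i<K_l$, so

$$\sum_{I\text{ of level }l}\frac{2^l\Omega^2}{g(\rho_b)}=\frac{2H^2}\delta\sum_{1\le i<K_l}\frac1{i\ln^{3/2}(eK_l/i)}\le CKH^2.$$

The last sum is bounded by grouping $i$ dyadically. Hence $\sum_In_I\le C(1+\sigma^2)KH^4$. Finally, $1+\sigma^2\le C\sigma^2$ by Assump. 1. ∎

#### Part (b) with exact Matérn gradients

The following lemma shows that point evaluations couple the different length scales of the prior.

**Lemma A.2 (Transfer Between Scales).** *For $0<\lambda<\lambda'$ and any points $z_1,\dots,z_n$, there is a linear map $A$ with $A\phi_{\lambda'}(z_i)=\phi_\lambda(z_i)$ for all $i$ and $\|A\|_{\rm HS}^2\le n$.*

*Proof.* Let $a_i=\phi_\lambda(z_i)$ and $b_i=\phi_{(\lambda'-\lambda)/2}(z_i)$. The vectors $a_i\otimes b_i\otimes b_i$ have the same Gram matrix as the $\phi_{\lambda'}(z_i)$, so we may identify their spans isometrically. Let $\Pi$ project onto the span of the $a_i\otimes b_i$, and set

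$$A(a\otimes b\otimes b')=(I\otimes b'^{\top})\,\Pi(a\otimes b).$$

Since $\|b_i\|=1$, this map sends $a_i\otimes b_i\otimes b_i$ to $a_i$. In product bases, its entries are a rearrangement of those of $\Pi$. Its squared Hilbert–Schmidt norm is therefore $\operatorname{rank}\Pi\le n$. Restricting it to the span of these vectors cannot increase the norm. ∎

Take $K=\lceil1/\epsilon\rceil$ and a design with $n$ points. Write $P_{U_j}G_j=\sum_i\alpha_{ij}\phi(y_i)$. Let $E_\lambda$ be the operator with the $K$ columns

$$e^{-\lambda\rho_j/2}\phi_\lambda(x_j)-\sum_i\alpha_{ij}\phi_\lambda(y_i).$$

Then $\int\|E_\lambda\|_{\rm HS}^2\,\mu(d\lambda)=\sum_j\ell_j\le K\epsilon$. So there are $\lambda\in[1,2]$ and $\lambda'\in[3,4]$ with $\|E_\lambda\|_{\rm HS}^2+\|E_{\lambda'}\|_{\rm HS}^2\le CK\epsilon$.

Apply Lemma A.2 to the $y_i$ and the $x_j$ together. The query terms cancel in

$$E_\lambda-AE_{\lambda'}=\Phi\,\operatorname{diag}\big(e^{-\lambda\rho_j/2}-e^{-\lambda'\rho_j/2}\big),$$

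where $\Phi$ has columns $\phi_\lambda(x_j)$. The diagonal entries are at least $c$. Taking nuclear norms,

$$c\|\Phi\|_*\le\sqrt K\|E_\lambda\|_{\rm HS}+\sqrt{n+K}\|E_{\lambda'}\|_{\rm HS}\le C\sqrt{(n+K)K\epsilon}.\tag{4}$$

We have $\Phi^\top\Phi=(q^{|i-j|})_{i,j}$ with $q=e^{-\lambda\delta/2}$, so $1-q=\Theta(1/K)$. The matrix $(1-q^2)(\Phi^\top\Phi)^{-1}$ is tridiagonal, with off-diagonal entries $-q$ and diagonal $(1,1+q^2,\dots,1+q^2,1)$. Raising its first and last diagonal entries to $1+q^2$ gives a Toeplitz matrix with eigenvalues

$$1+q^2-2q\cos\frac{i\pi}{K+1}\le\frac{Ci^2}{K^2},\qquad1\le i\le K.$$

Hence the $i$-th largest singular value of $\Phi$ is at least $c\sqrt K/i$, and $\|\Phi\|_*\ge c\sqrt K\ln K$. Now (4) gives $n+K\ge c\ln^2K/\epsilon$. For small $\epsilon$, this implies $n\ge c\ln^2(1/\epsilon)/\epsilon$. ∎

#### Part (b) with noisy gradients

For $h\in\mathcal F$, write $h(y)=\langle h,\phi(y)\rangle$. Let $\tau_i$ be the stage of $y_i$. The vector $h-\sigma^{-1}\sum_{\tau_i\le j}h(y_i)\mathbf 1_i$ is orthogonal to $U_j$. Therefore

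$$\ell_j\ge\frac{\langle h,G_j\rangle^2}{\|h\|^2+\sigma^{-2}\sum_{\tau_i\le j}h(y_i)^2}.\tag{5}$$

We construct one test vector per stage, so that any single query contributes little to the sum of the denominators.

In this proof $K=4^H$, with a large $H$ chosen at the end. Put $\omega=\sqrt H$ for RBF and $\omega=H$ for Matérn. For $0\le l<H$, let $a(j,l)=2^{l+1}\lfloor j/2^{l+1}\rfloor$ and define

$$c_{j,l}(y)=2^{-l/2}\sum_{b=a(j,l)+1}^{a(j,l)+2^l}\langle y,e_b\rangle,\qquad\psi_j(y)=\frac{\sum_l2^{-l/2}c_{j,l}(y)}{H\sqrt\delta}\ \operatorname{sinc}^2\Big(\omega\sqrt{\textstyle\sum_lc_{j,l}(y)^2}\Big),$$

where $\operatorname{sinc}s=(\sin s)/s$.

**Lemma A.3 (Test Functions).**

1. *At least $K/2$ indices $j$ satisfy $\psi_j(x_j)\ge1/4$.*
2. *If $y\perp e_b$ for all $b>\tau$, then $\delta\sum_{j\ge\tau}\psi_j(y)^2\le C/(H\omega)^2$.*
3. *For $\lambda\ge1$, there is $\psi_j^\lambda$ with $\langle\psi_j^\lambda,\phi_\lambda(y)\rangle=e^{-\lambda\|y\|^2/2}\psi_j(y)$ for all $y$, and $\|\psi_j^\lambda\|^2\le\exp(CH+C\omega^2/\lambda)$.*

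*Proof.* (1) We have $0\le c_{j,l}(x_j)\le2^{l/2}\sqrt\delta$, with equality on the right when bit $l$ of $j$ is $1$. At least half of the indices have $H/2$ or more ones among their lowest $H$ bits. For these, the first factor of $\psi_j(x_j)$ is at least $1/2$. The squared argument of sinc is at most $H^22^H\delta\le1$, so the second factor is also at least $1/2$.

(2) Put $c_l=c_{\tau,l}(y)$, $s_l=\sum_{l'\ge l}c_{l'}^2$ and $\eta_l=|c_l|/(1+\omega^2s_l)$. Then

$$\sum_l\eta_l^2=\sum_l\frac{s_l-s_{l+1}}{(1+\omega^2s_l)^2}\le\int_0^\infty\frac{ds}{(1+\omega^2s)^2}=\omega^{-2}.$$

Fix $j\ge\tau$. If $a(j,l)\ne a(\tau,l)$, then $a(j,l)>\tau$ and $c_{j,l}(y)=0$. If this happens for every $l$, then $\psi_j(y)=0$.

Otherwise, let $i$ be the least level with $a(j,i)=a(\tau,i)$. Equality persists at all higher levels, so $c_{j,l}(y)=c_l$ for $l\ge i$, and $c_{j,l}(y)=0$ for $l<i$. Using $\operatorname{sinc}^2s\le2/(1+s^2)$ and $s_i\ge s_l$ for $l\ge i$,

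$$|\psi_j(y)|\le\frac2{H\sqrt\delta}\sum_{l\ge i}2^{-l/2}\eta_l.$$

At most $2^{i+1}$ indices $j$ have a given $i$. By Young's convolution inequality,

$$\delta\sum_{j\ge\tau}\psi_j(y)^2\le\frac8{H^2}\sum_i\Big(\sum_{l\ge i}2^{(i-l)/2}\eta_l\Big)^2\le\frac C{H^2}\sum_l\eta_l^2\le\frac C{H^2\omega^2}.$$

(3) For fixed $j$, the Gram matrix of the functionals $c_{j,l}$ has entries between $0$ and $2^{-|l-l'|/2}$, so its norm is at most $6$. Write $\psi_j=\sum_\alpha\psi_\alpha z^\alpha$ in orthonormal coordinates $z$ for their span, which has dimension at most $H$. Since sinc is even, this function is entire. For complex $z$ it satisfies

$$|\psi_j(z)|^2\le C\delta^{-1}\|z\|^2e^{C\omega\|z\|}\le C\delta^{-1}e^{C\omega^2/\lambda}\,\|z\|^2e^{\lambda\|z\|^2/2}.$$

Matching Taylor coefficients with symmetric tensors produces $\psi_j^\lambda$, with

$$\|\psi_j^\lambda\|^2=\sum_\alpha\psi_\alpha^2\,\alpha!\,\lambda^{-|\alpha|}=\mathbb E|\psi_j(W)|^2.$$

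Here $W$ has independent circular complex Gaussian coordinates of variance $1/\lambda$. The last equality is Bargmann's identity, which follows from the orthogonality of monomials. Finally, $\mathbb E\|W\|^2e^{\lambda\|W\|^2/2}\le2^{H+1}H/\lambda$ and $\delta^{-1}\le C4^H$. ∎

The number $s_*=\|x_j\|^2+\rho_j$ lies in $[r_*/3,R^2]$ and does not depend on $j$. We next find $h_j\in\mathcal F$ and a function $b:[0,\infty)\to[0,1]$ such that

$$\langle h_j,S(y,\rho)\rangle=\psi_j(y)\,b(\|y\|^2+\rho),\qquad b(s_*)\ge c,\qquad\|h_j\|^2\le e^{CH}.\tag{6}$$

For RBF, take $h_j=\psi_j^1$ and $b(s)=e^{-s/2}$. For Matérn, put $u=2^{-s/s_*}$ and

$$b(s)=[4u(1-u)]^H\int_0^1u^t\,dt.$$

Then $0\le b\le1$ and $b(s_*)\ge1/2$. Expanding $(1-u)^H$ gives $b(s)=\int e^{-\lambda s/2}\beta(\lambda)\,d\lambda$, where $\beta$ is supported in $[cH,CH]$ and $|\beta|\le C8^H$. On that interval, the density $\mu'$ is at least $cH^{-\nu}$, and $\omega^2/\lambda\le CH$. So $h_j=(\beta(\lambda)\psi_j^\lambda/\mu'(\lambda))_\lambda$ satisfies (6), by Lemma A.3(3).

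Apply (5) with $h=h_j$ at the indices from Lemma A.3(1). The numerators are at least $c$. Since $|h_j(y)|\le|\psi_j(y)|$ and $K\delta=r_*/3$, Lemma A.3(2) bounds the average denominator by $e^{CH}+Cn/(\sigma H\omega)^2$. Jensen's inequality gives

$$\epsilon\ge\frac c{e^{CH}+n/(\sigma H\omega)^2}.$$

Choose $H=\lfloor c'\ln(1/\epsilon)\rfloor$, with $c'$ small enough that $e^{CH}\le\epsilon^{-1/2}$. For small $\epsilon$ we obtain $n\ge c\sigma^2H^2\omega^2/\epsilon\ge cN_*(\epsilon)/\epsilon$. ∎

### A.3 Proof of Theorem 2

Use the design of Thm. 1(a), with $x=\sqrt\delta\sum_{j=1}^Ke_j$ and $\rho_K=0$. By (1),

$$\|P_{U_j}\phi(x)\|^2=k(\rho_j)-\ell_j.$$

For a sufficiently large constant $A$, define

$$\Lambda(r)=A\big(\delta+\min\{\delta g(r),\,rH^{-3/2}\}\big),\qquad m_j=\max\{M(\rho_j)-\Lambda(\rho_j),0\}.$$

We first check that

$$\Lambda(\rho_{j+1})\ge\ell_j+p(0)\delta.$$

If $\rho_j\le H^3\delta$, this follows from $\ell_j\le C\delta$. Otherwise $\rho_{j+1}\ge H^3\delta$. Since $g(\rho_j)\le g(\delta)\le H^{3/2}$, both terms in the minimum are then at least $\delta g(\rho_j)$, which suffices.

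Convexity of $k$ gives $M(\rho_{j+1})\le k(\rho_{j+1})\le k(\rho_j)+p(0)\delta$. Hence $m_{j+1}\le\|P_{U_j}\phi(x)\|^2$.

The two terms in the minimum cross at some $r_0\in[\delta,H^3\delta]$. Differentiating on each side gives

$$|\Lambda'(r)|\le CH^{-3/2}\min\{1,r_0/r\},\qquad\text{so}\qquad\int\Lambda'^2\le C\delta.$$

For large $H$, the function $M-\Lambda$ is therefore strictly decreasing. It vanishes at some $\bar r\in[R^2-C\delta,R^2]$, because $M(r)\ge p(r_*)(R^2-r)$ and $\Lambda\le C\delta$ on $[R^2/2,R^2]$. Thus $0=m_0\le\dots\le m_K$, and Prop. 4.1 applies.

Use Cauchy–Schwarz on each grid interval, and then $\sqrt{1+s}\ge1+s/2-s^2/2$ for $s\ge-1$. The limiting value satisfies

$$\sum_j\sqrt{\delta(m_j-m_{j-1})}\ge\int_0^{\bar r}\sqrt{\bar p+\Lambda'}\ge\mathcal E-C\delta+\frac12\int_0^{\bar r}w\Lambda'\ge\mathcal E-C\delta-C\delta\int_0^{r_*}g\,w'.$$

The last step integrates by parts and uses $\Lambda(0)=A\delta$.

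The remaining integral is finite. Indeed, Assump. 2 gives $\int\lambda^{1+\alpha}\mu(d\lambda)<\infty$ for some $\alpha\in(0,1)$, so $w'(r)\le Ck''(r)\le Cr^{\alpha-1}$.

Taking $K=\Theta(1/\epsilon)$ now gives value at least $\mathcal E-\epsilon$. The algorithm uses $n\le CN_*(\epsilon)/\epsilon$ queries and at most $K+n/N$ rounds. ∎

### A.4 Proof of Theorem 3

Consider a run of any $(T,N)$-algorithm. Let $V_t$ be the span of the queries in rounds up to $t$ and the gradient replies in rounds before $t$. Put $V_{T+1}=\mathbb R^d$. With $U_t$ as in Lemma A.1, define

$$r_t=\operatorname{dist}(\hat x,V_t)^2,\qquad m_t=\|P_{U_t}\phi(\hat x)\|^2,\qquad v=\sum_{t=1}^T\sqrt{(r_t-r_{t+1})(m_t-m_{t-1})}.$$

By (1),

$$R^2\ge r_1\ge\dots\ge r_{T+1}=0,\qquad0=m_0\le\dots\le m_T,\qquad m_t\le k(r_t).\tag{7}$$

For $r>0$, let $t(r)$ be the largest $t$ with $r_t\ge r$, or $0$ if there is none. Set $\ell(r)=k(r)-m_{t(r)}$, which is nonnegative by (7).

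**Lemma A.4 (Value and Tracking Error).** *The value of the algorithm is at most $\mathbb Ev+CNT/\sqrt d$. In every run, $v\le\mathcal E-c\int_0^{r_*}\ell(r)\,dr$.*

*Proof.* The range of $\Xi_t$ lies in $V_{t+1}\ominus V_t$. Hence

$$\sum_t\big|\langle\Xi_t\Pi_t\phi(\hat x),\hat x\rangle\big|\le v\max_t\|\Xi_t\|.$$

Cauchy–Schwarz gives $v\le R$. An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+s$ with probability at most $e^{-s^2/2}$. So $\mathbb E(\|\Xi_t\|-1)_+^2\le CN/d$, and $\mathbb E\max_t(\|\Xi_t\|-1)_+\le C\sqrt{NT/d}$. The first claim follows from Lemma A.1 with $D=2NT$.

For the second claim, the AM–GM inequality and the monotonicity of $w$ give

$$2v\le\sum_t\frac{r_t-r_{t+1}}{w(r_t)}+\sum_t(m_t-m_{t-1})w(r_t)\le\mathcal E+m_Tw(0)+\int_0^{r_*}m_{t(r)}\,w'(r)\,dr.$$

By (3) and $m_T\le1$, the right side is at most $2\mathcal E-\int_0^{r_*}\ell\,w'$. Finally, $w'\ge c$ on $(0,r_*)$. ∎

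*Proof of Thm. 3.* Lemma A.4 gives the first assertion. Under the hypotheses of the second, it shows that some run satisfies

$$\int_0^{r_*}\ell(r)\,dr\le C_1\epsilon.\tag{8}$$

Fix such a run.

**The number of rounds.** The points $r_t$ cut $[0,r_*]$ into at most $T+1$ intervals. On an interval with right endpoint $s$, (7) gives $\ell(r)\ge k(r)-k(s)\ge p(r_*)(s-r)$. The integral in (8) is therefore at least $p(r_*)r_*^2/(2T+2)$, so $T\ge c/\epsilon$. This completes the exact RBF case.

**The number of queries.** For small $\epsilon$ we have $r_1\ge2r_*/3$. Otherwise $\ell=k$ on $[2r_*/3,r_*]$, contradicting (8).

Take $K$ from Thm. 1(b) for the accuracy $\epsilon'=3C_1\epsilon/r_*$, and put $\delta=r_*/(3K)$. Averaging over $\rho_0\in(2r_*/3-\delta,2r_*/3]$ yields a grid $\rho_j=\rho_0-j\delta$ with $K^{-1}\sum_{j<K}\ell(\rho_j)\le\epsilon'$.

We refine the chain $(V_t)$ so that every $\rho_j$ occurs as a squared distance from $\hat x$. Suppose that consecutive members $V\subset V^+$ have squared distances $r>\rho_j>r^+$. Let $e$ be the unit vector along $P_{V^+}\hat x-P_V\hat x$. Adjoin a new orthogonal unit vector $f$ to the ambient space, to $V^+$ and to all later members. This changes no existing distance or feature inner product. Now insert

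$$V+\operatorname{span}(e\cos\vartheta+f\sin\vartheta).$$

Its squared distance from $\hat x$ is $r-(r-r^+)\cos^2\vartheta$, which equals $\rho_j$ for a suitable $\vartheta$.

We obtain nested spaces $V_j'\supset V_{t(\rho_j)}$ with $\operatorname{dist}(\hat x,V_j')^2=\rho_j$. The points $x_j=P_{V_j'}\hat x$ form a path with $e_j\in V_j'\ominus V_{j-1}'$ and $\|x_0\|^2+\rho_0=\|\hat x\|^2\le R^2$.

Assign each query of round $t$ to the first stage $j$ with $t\le t(\rho_j)$, and discard it if there is none. A query of stage $j$ lies in $V_j'$, so this design is causal. By (1), its tracking errors are $k(\rho_j)-m_{t(\rho_j)}=\ell(\rho_j)$. Thm. 1(b) now gives

$$NT\ge cN_*(\epsilon')/\epsilon'\ge cN_*(\epsilon)/\epsilon.$$

Together with $T\ge c/\epsilon$, this proves the theorem. ∎

### A.5 Proof of Corollary 1

Thm. 2 and the first assertion of Thm. 3 give $\sup_{T,N}\operatorname{val}(T,N)=\mathcal E$. If $\operatorname{val}(T,N)\ge\mathcal E-\epsilon$, then some algorithm has value at least $\mathcal E-2\epsilon$ in arbitrarily large dimension. Thms. 2 and 3 therefore give the stated order of $T_\epsilon(N)$. The ratio follows because $N_*(\epsilon)\ge1$ for small $\epsilon$.

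For exact RBF gradients, let $v_T$ be the maximum of $\sum_t\sqrt{(r_t-r_{t+1})(m_t-m_{t-1})}$ subject to (7). Lemma A.4 gives $\operatorname{val}(T,N)\le v_T$ for every $N$.

Conversely, take a maximizer and put $a_t=\sqrt{r_t-r_{t+1}}$ and $x=\sum_ta_te_t$. At stage $t-1$, use the single point $y=\sum_{s<t}a_se_s$. Then

$$\|P_{U_{t-1}}\phi(x)\|^2\ge\langle\phi(x),\phi(y)\rangle^2=e^{-r_t}\ge m_t.$$

Prop. 4.1 gives $\operatorname{val}(T,1)\ge v_T$. Hence $\operatorname{val}(T,N)=\operatorname{val}(T,1)=v_T$. ∎
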